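# RIP bounds from the phases of a Gramian matrix: the Paley constant is optimal

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Paley measurement matrix has purely imaginary inner products. This fact alone improves the Gershgorin bound $\delta_k\le (k-1)\mu$ on its restricted isometry (RIP) constants to $\delta_k\le\mu\cot(\pi/2k)$. We ask whether other phases, possibly a different one for each pair of columns, would give a better bound.

The answer is no, for every $k$. Each $k\times k$ Hermitian matrix with zero diagonal and unimodular off-diagonal entries has a signing with an eigenvalue at least $\cot(\pi/2k)$. Up to diagonal unitary conjugation, only imaginary matrices are extremal. We prove a sharp version for arbitrary moduli, for sparse matrices of any order, and for $q$th roots of unity in place of signs. We then deduce a sharp extension of the Welch bound: for fixed $k\ge10$, Paley matrices asymptotically minimize $\delta_2\delta_k$ among all complex matrices of their size with unit columns.

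*Index Terms:* compressed sensing, Paley tight frame, Gershgorin bounds, Welch bound, signings, randomized rounding.

---

Let $\Phi$ be a complex $m\times n$ matrix with unit columns, where $n>m$. Its RIP constant of order $k$ is
$$\delta_k=\max_{|T|=k}\|\Phi_T^*\Phi_T-I\|,$$
and its coherence is $\mu=\delta_2$. The Gershgorin bound and the Welch bound [12] state that
$$\delta_k\le(k-1)\mu,\qquad \mu\ge\mu_W:=\sqrt{\frac{n-m}{m(n-1)}}.$$

The first bound ignores the phases of the inner products. Arian and Yılmaz [1] used these phases for the $\frac{p+1}{2}\times p$ Paley matrix, where $p\equiv3\pmod 4$ is prime. Its inner products are $\pm i/\sqrt p$, so the extremal theorem for skew-adjacency matrices [5, 11] gives
$$\delta_k\le\mu\cot\frac{\pi}{2k}\le\frac2\pi k\mu. \tag{1}$$
Their argument needs to know the line in $\mathbb C$ on which each inner product lies, but not its sign.

The imaginary axis is chosen in [1] by comparing small examples. However, one could prescribe a separate line for each of the $\binom k2$ inner products. *Is there a choice of lines that forces more cancellation than (1), whatever the signs are?*

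Earlier work gives partial information. The $3\times3$ case follows from the characteristic polynomial, as used by Hoffman and Solazzo [8]. Real equiangular tight frames attain the Gershgorin bound on cliques [2]. For arbitrary lines, a folklore averaging argument shows that the constant is at least $\frac2\pi(k-1)$. This identifies the leading term, but it determines neither the optimum for any $k$ nor the optimal lines. Explicit matrices that pass the square-root barrier [3, 10] use further arithmetic or geometric structure. Kümmerle and Mixon [10] also determine the limit of arguments that use only the moduli of the inner products.

We answer the question exactly in Theorem 2. The main tool is a random test vector whose expected contribution from each entry is smallest when all the phases are imaginary. Since the estimate holds entry by entry, it applies to arbitrary moduli. This leads to Theorem 3, a lower bound for the actual RIP constants of every matrix.

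## I. Phase alphabets for compressed sensing

We first formalize what it means to know a Gramian matrix up to signs. Below, $|A|$ is the entrywise modulus of $A$, and $\rho$ is the spectral radius.

**Definition 1.** Let $q\ge2$, and let $A=(a_{uv})$ be Hermitian with zero diagonal. A *$q$-signing* of $A$ is a Hermitian matrix $B=(\zeta_{uv}a_{uv})$ with $\zeta_{uv}^q=1$. We put
$$\Lambda_q(A)=\max\{\lambda_{\max}(B): B\text{ is a $q$-signing of }A\}.$$

If $q$ is even, then $-B$ is a $q$-signing whenever $B$ is, so $\Lambda_q(A)=\max_B\|B\|$. For $A=\Phi_T^*\Phi_T-I$, this is the best bound on $\|A\|$ that uses the entries only up to $q$th roots of unity.

For example, let $A$ be $3\times 3$ with unimodular off-diagonal entries, and write $a_{12}a_{23}a_{31}=e^{i\gamma}$. The characteristic polynomial is $x^3-3x-2\cos\gamma$, and changing a sign adds $\pi$ to $\gamma$. Hence
$$\Lambda_2(A)=2\cos\Big(\tfrac13\operatorname{dist}(\gamma,\pi\mathbb Z)\Big)\ge\sqrt3,$$
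with equality exactly when the triple product is imaginary. In order $k$ there are $\binom{k-1}{2}$ independent angles of this kind.

The optimal constant will turn out to be
$$\kappa_q(k)=\frac{\sin\frac{(k-1)\pi}{qk}}{\sin\frac{\pi}{qk}}.$$
In particular,
$$\kappa_2(k)=\cot\frac{\pi}{2k},\qquad \kappa_4(k)=\frac1{\sqrt2}\Big(\cot\frac{\pi}{4k}-1\Big).$$

## II. Improving the Gershgorin bound using roots of $-1$

Let $P_q$ be the convex hull of $\{z:z^q=-1\}$. We begin with the upper bound. The case $q=2$ is Pick's inequality [11], which underlies (1).

**Theorem 1.** *Let $A$ be a $k\times k$ Hermitian matrix with zero diagonal and all entries in $P_q$. Then $\lambda_{\max}(A)\le\kappa_q(k)$.*

*Proof.* Put $\alpha=\pi/q$. Let $K$ be the Hermitian matrix with zero diagonal and $K_{uv}=e^{-i\alpha}$ for $u<v$.

For $\theta=(\alpha+\pi j)/k$ with $0\le j<k$, the sequence $y_v=e^{2i\theta v}$ satisfies $y_{v+k}=e^{2i\alpha}y_v$. Therefore
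$$(Ky)_u=e^{-i\alpha}\sum_{s=1}^{k-1}y_{u+s}=(\sin\alpha\cot\theta-\cos\alpha)\,y_u. \tag{2}$$
These $k$ eigenvalues are distinct. The largest occurs at $j=0$ and equals $\kappa_q(k)$.

Now let $x$ be a unit top eigenvector of $A$. Conjugation by a permutation matrix, or by a diagonal matrix of $q$th roots of unity, preserves the hypothesis. We may therefore assume
$$0\le\arg x_1\le\dots\le\arg x_k<2\alpha.$$
For $u<v$, the function $z\mapsto\operatorname{Re}(z\bar x_ux_v)$ is then maximized on $P_q$ at $z=e^{-i\alpha}$. Hence $x^*Ax\le x^*Kx\le\kappa_q(k)$. ∎

**Remark 1.** If $q$ is even and all inner products of distinct columns lie in $\mu P_q$, then Theorem 1 gives $\delta_k\le\kappa_q(k)\mu$.

For an example with $q=4$, let $m=2^s$ with $s$ odd. There are $m$ mutually unbiased bases of $\mathbb C^m$ whose entries are fourth roots of unity divided by $\sqrt m$ [4]. An inner product between vectors from different bases is $1/m$ times a Gaussian integer of norm $2^s$. Such an integer is a unit times $(1+i)^s$, so its argument is an odd multiple of $\pi/4$. The resulting $m\times m^2$ matrix satisfies $\delta_k\le\kappa_4(k)/\sqrt m<0.901\,k/\sqrt m$.

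**Remark 2.** Theorem 1 also settles Conjecture 9.3 of [13]. Give a tournament on $k$ vertices the Hermitian matrix with entry $1+i$ on each arc. The conjecture says that its largest eigenvalue is at most $\cot\frac\pi{4k}-1$, with equality exactly for transitive tournaments.

The inequality is the case $q=4$, and transitive tournaments attain it by (2). If equality holds, the normalized $x$ in the proof is the top eigenvector of $K$. Its entries are thus nonzero, with distinct arguments modulo $\pi/2$, and each matrix entry must be the maximizing one. In the original coordinates, this gives $\arg(\bar x_ux_v)\in(-\pi/2,0)$ on every arc $u\to v$. There is then no directed triangle, so the tournament is transitive.

## III. Ruling out better phases using randomized rounding

We now show that no other prescription of phases does as well. The *graph of $A$* has an edge $uv$ whenever $a_{uv}\neq0$.

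**Theorem 2.** *Let $q,k\ge2$. Let $A$ be a Hermitian matrix of any order, with zero diagonal and at most $k-1$ nonzero entries in each row. Then*
$$\Lambda_q(A)\ge\frac{\kappa_q(k)}{k-1}\,\rho(|A|). \tag{3}$$
*Suppose that $k\ge3$, $A\ne0$, and the graph of $A$ is connected. Then equality holds if and only if $A$ has order $k$ and $A=cD^*A'D$, where $c>0$, $D$ is a diagonal unitary matrix, and every off-diagonal entry of $A'$ satisfies $z^q=-1$.*

**Remark 3.** For $k\times k$ matrices with unimodular off-diagonal entries, the theorem says that
$$\min_A\Lambda_q(A)=\kappa_q(k).$$
With $q=2$, the constant in (1) is the exact optimum. The imaginary axis is the only optimal choice, apart from multiplying the columns of $\Phi$ by unimodular scalars.

The proof uses two lemmas. The first is an integral inequality. Fix an integer $d\ge0$ and a number $0<h\le\pi/(d+2)$, and put $\tau=2\tan(h/2)$. Let $g$ be the $1$-periodic function with
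$$g(t)=e^{-iht}(1+i\tau t),\qquad |t|\le\tfrac12.$$
It is continuous, because $g(\pm\frac12)=\sec(h/2)$. Direct integration gives its Fourier coefficients:
$$\hat g(j)=\frac{2\tau\sin(\xi_j/2)}{\xi_j^2},\qquad \xi_j=h+2\pi j. \tag{4}$$
For $f\in\mathbb R^d$, define
$$J(f)=\operatorname{Re}\int_{-1/2}^{1/2}e^{idht}\prod_{l=1}^d g(t+f_l)\,dt.$$
At $f=0$ the integrand is $(1+i\tau t)^d$, so
$$\cos^d(h/2)\,J(0)=\frac{\sin((d+1)h/2)}{(d+1)\sin(h/2)}>0. \tag{5}$$

**Lemma 1.** *We have $J(f)\ge J(0)$, with equality if and only if $f\in\mathbb Z^d$.*

*Proof.* There is nothing to prove for $d=0$. For $d=1$, equation (4) gives $J(f)=4\tau\sin^2(h/2)\sum_{j\in\mathbb Z}\xi_j^{-3}\cos(2\pi jf)$. Thus
$$J(f)-J(0)=4\tau\sin^2\frac h2\sum_{j\ge1}(1-\cos2\pi jf)\Big(\frac1{(2\pi j-h)^3}-\frac1{(2\pi j+h)^3}\Big),$$
which proves this case.

Assume $d\ge2$. Then $h\le\pi/4$ and $\tau<0.83$. Integrals without limits and $L^2$ norms below are over $[-\frac12,\frac12]$. Write $g=e^{\varphi+i\psi}$, where $\varphi$ and $\psi$ are the continuous periodic extensions of
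$$\varphi(t)=\tfrac12\log(1+\tau^2t^2),\qquad\psi(t)=\arctan(\tau t)-ht.$$
Put
$$a_l(t)=\varphi(t+f_l)-\varphi(t),\qquad b_l(t)=\psi(t+f_l)-\psi(t),$$
and let $a=\sum_l a_l$, $b=\sum_l b_l$, and $S=\sum_l\|a_l\|^2$. Finally, write $(1+i\tau t)^d=R\,e^{i\Theta}$ with $\Theta=d\arctan(\tau t)$. Then
$$J(f)=\int R\,e^{a}\cos(\Theta+b).$$

**Step 1: Linearizing.** The function $\psi$ is odd. On $[0,\frac12]$ it is concave and vanishes at both ends. Hence
$$|\psi|\le\frac{\tau-h}{2}\le\frac{h^3}{16},$$
where we used $\tan x-x\le x^3/2$ for $0\le x\le\pi/8$. It follows that
$$|\Theta+b|=\Big|dht+\sum_l\psi(t+f_l)\Big|\le\frac{dh}2+\frac{dh^3}{16}\le\frac{dh}{2}+h\le\frac\pi2.$$
So $\cos(\Theta+b)\ge0$, and
$$e^a\cos(\Theta+b)\ge(1+a)\cos(\Theta+b)\ge\cos\Theta+a\cos\Theta-b\sin\Theta-|ab|-\tfrac12b^2.$$
Consequently,
$$J(f)-J(0)\ge\int aR\cos\Theta-\int bR\sin\Theta-\int R\big(|ab|+\tfrac12b^2\big). \tag{6}$$

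**Step 2: The first term is at least $dS/2$.** Put $\gamma=\arctan(\tau|t|)\in[0,h/2]$. Then $\varphi=\log\sec\gamma$ and $R\cos\Theta=\sec^d\gamma\cos d\gamma$. We can therefore define $F$ on the range of $\varphi$ so that $F'(\varphi)=R\cos\Theta$. Differentiating gives
$$F''(\varphi)=-d\sec^d\gamma\,\frac{\sin((d-1)\gamma)}{\sin\gamma}\le-d,$$
because $\gamma\le(d-1)\gamma\le\pi/2$. By Taylor's theorem,
$$F(\varphi(t+f_l))\le F(\varphi(t))+a_lR\cos\Theta-\tfrac d2a_l^2.$$
The two $F$ terms have the same integral, by periodicity. Integrating and summing over $l$ gives $\int aR\cos\Theta\ge dS/2$.

**Step 3: The second term is nonnegative.** The function $V(t)=\int_0^tR\sin\Theta$ is even and increases with $|t|$. Integration by parts gives
$$-\int b_lR\sin\Theta=\int V(t)\big(\psi'(t+f_l)-\psi'(t)\big)\,dt.$$
The boundary terms cancel because $V$ is even and $b_l$ is periodic. Now $\psi'=\tau e^{-2\varphi}-h$ is even and decreases with $|t|$, while $\psi'(\cdot+f_l)$ is a rearrangement of it. The integral is therefore nonnegative, by the rearrangement inequality.

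**Step 4: The error is at most $2dS/5$.** Since $\varphi\ge0$, the formula for $\psi'$ gives $|b_l'|\le2\tau|a_l|$. The function $b_l$ is periodic with mean zero, so Wirtinger's inequality gives
$$\|b_l\|\le\frac{\|b_l'\|}{2\pi}\le\frac\tau\pi\|a_l\|.$$
Thus $\|a\|\le\sqrt{dS}$ and $\|b\|\le0.27\sqrt{dS}$. Also
$$\frac1R\ge\cos^d\frac h2\ge1-\frac{dh^2}{8}\ge1-\frac{\pi^2}{64},$$
so $R<1.2$. The last integral in (6) is at most $1.2\,(0.27+0.27^2/2)\,dS\le 2dS/5$.

Combining the steps, $J(f)-J(0)\ge dS/10$. Since $\varphi$ vanishes exactly at the integers, $S=0$ only if $f\in\mathbb Z^d$. ∎

The second lemma constructs the test vector. We choose random phases, round each entry to its best root of unity, and then correct each phase using the rounding errors at that vertex. On a complete graph this correction is the least-squares step familiar from phase unwrapping [7]. In the extremal case it turns the random phases into exactly equally spaced ones.

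**Lemma 2.** *Let $G$ be a finite graph of maximum degree at most $k-1$, with unimodular numbers $\omega_{uv}=\bar\omega_{vu}$ on its edges. There are random unimodular numbers $z_u$ and random $q$th roots of unity $\zeta_{uv}=\bar\zeta_{vu}$ such that every edge satisfies*
$$\mathbb E\operatorname{Re}(\bar z_u\zeta_{uv}\omega_{uv}z_v)\ge\frac{\kappa_q(k)}{k-1}. \tag{7}$$
*The inequality is strict unless $uv$ lies in $k-2$ triangles and each of them satisfies $(\omega_{uv}\omega_{vw}\omega_{wu})^q=-1$.*

*Proof.* Take $d=k-2$ and $h=2\pi/(qk)$, so that $h\le\pi/(d+2)$. Write $\omega_{uv}=e^{2\pi i\beta_{uv}/q}$ with real $\beta_{vu}=-\beta_{uv}$. Let $\langle x\rangle$ be the representative of $x$ modulo $1$ in $[-\frac12,\frac12)$.

Choose independent uniform $x_u\in[0,1)$, and set
$$t_{uv}=\langle\beta_{uv}+x_v-x_u\rangle.$$
Almost surely $t_{vu}=-t_{uv}$. Define
$$z_u=\exp\Big[\frac{2\pi i}q\Big(x_u+\frac1k\sum_{w\sim u}t_{uw}\Big)\Big],\qquad
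\zeta_{uv}=\exp\Big[\frac{2\pi i}q\big(t_{uv}-\beta_{uv}-x_v+x_u\big)\Big].$$
The last expression in round brackets is an integer, so $\zeta_{uv}^q=1$.

Fix an edge $uv$ and put $t=t_{uv}$, which is uniform on $[-\frac12,\frac12)$. Then $\bar z_u\zeta_{uv}\omega_{uv}z_v=e^{ihY}$, where
$$Y=(k-2)t+\sum_{w\sim v,\ w\ne u}t_{vw}+\sum_{w\sim u,\ w\ne v}t_{wu}.$$
Condition on $x_u$ and $x_v$. The contributions of different vertices $w$ are then independent, and they are of two kinds.

*Case (I): $w$ is adjacent to both $u$ and $v$.* Put
$$f_w=\tfrac12-\beta_{uv}-\beta_{vw}-\beta_{wu},\qquad s=\langle t+f_w\rangle.$$
The variable $X=t_{vw}+t_{wu}$ has conditional mean zero, lies in $(-1,1)$ almost surely, and is congruent to $\frac12-s$ modulo $1$. It therefore takes the values $-s\pm\frac12$ with probabilities $\frac12\pm s$. The conditional mean of $e^{ihX}$ is
$$e^{-ihs}\Big(\cos\frac h2+2is\sin\frac h2\Big)=\cos\frac h2\cdot g(t+f_w).$$

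*Case (II): $w$ is adjacent to exactly one of $u$ and $v$.* Its contribution is uniform on $[-\frac12,\frac12)$, and gives the factor $\nu=\frac{\sin(h/2)}{h/2}\in(0,1)$. By (4),
$$\nu^2=\cos\frac h2\int_0^1g(t+f)\,df.$$
So two vertices of this kind act like one common neighbour with a uniformly random $f_w$.

Suppose there are $c$ vertices of the first kind and $c'$ of the second. The degree bound gives $c'\le2(d-c)$. Complete the $c$ numbers $f_w$ to a vector $f\in\mathbb R^d$ by adding $d-c$ independent uniform coordinates. By Lemma 1 and (5),
$$\mathbb E\cos(hY)=\nu^{\,c'-2(d-c)}\cos^d\frac h2\cdot\mathbb E J(f)\ \ge\ \cos^d\frac h2\cdot J(0)=\frac{\kappa_q(k)}{k-1}.$$
Equality requires $c=d$ and $f_w\in\mathbb Z$ for every common neighbour $w$. This is the stated condition. ∎

*Proof of Theorem 2.* Apply Lemma 2 to the graph of $A$, with $\omega_{uv}=a_{uv}/|a_{uv}|$. Let $r$ be a nonnegative unit Perron vector of $|A|$. Put $y_u=r_uz_u$ and $B=(\zeta_{uv}a_{uv})$. Then
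$$\Lambda_q(A)\ge\mathbb E\,y^*By\ge\frac{\kappa_q(k)}{k-1}\sum_{u,v}r_u|a_{uv}|r_v,$$
which is (3). The matrices listed in the theorem attain equality, by Theorem 1.

Conversely, suppose equality holds under the stated assumptions. Then $r>0$, so (7) is an equality on every edge. Adjacent vertices therefore have the same closed neighbourhood, of size $k$. By connectedness, the graph is complete on $k$ vertices.

After a diagonal unitary conjugation, we may assume $\omega_{1v}^q=-1$ for all $v>1$. The triangle condition then gives $\omega_{uv}^q=-1$ for all $u\ne v$.

It remains to show that the moduli are equal. Put $\alpha=\pi/q$ and $\theta=\alpha/k$. For any numbering of the indices, the entrywise product $B=|A|\circ K$ is a $q$-signing of $A$. With $y_v=r_ve^{2i\theta v}$, we have
$$y^*By=\sum_{u\ne v}r_u|a_{uv}|r_v\cos(2\theta|u-v|-\alpha).$$
The number $\cos(2\theta s-\alpha)$ is unchanged by $s\mapsto k-s$. By (2), its sum over $1\le s<k$ is $\kappa_q(k)$. Hence the average of $y^*By$ over all numberings is the right side of (3), which equals $\Lambda_q(A)$.

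Thus $y$ is a top eigenvector of $B$ for every numbering. In particular, $\bar y_1(By)_1$ is real, so
$$\sum_{v>1}|a_{1v}|r_v\sin\big(2\theta(v-1)-\alpha\big)=0.$$
These sines are distinct. Interchanging two indices shows that $|a_{1v}|r_v$ does not depend on $v>1$.

Any index can be placed first, so the symmetric quantity $r_u|a_{uv}|r_v$ is the same for all $u\ne v$. Summing over $v$ shows that $\rho(|A|)r_u^2$ is constant. Hence $r$ is constant, and so are the moduli $|a_{uv}|$. ∎

**Remark 4.** Fejes Tóth [6] proved that the largest possible sum of distances among $k$ points on the unit circle is $k\cot(\pi/2k)$. Lemma 2 shows that inserting arbitrary rotations cannot decrease this maximum. For all unimodular numbers $\gamma_{uv}$,
$$\max_{|w_1|=\dots=|w_k|=1}\ \sum_{u<v}|w_u-\gamma_{uv}w_v|\ \ge\ k\cot\frac{\pi}{2k}.$$
Indeed, take $q=2$, $\omega_{uv}^2=-\gamma_{uv}$, and $w_u=z_u^2$. Then $|w_u-\gamma_{uv}w_v|=2|\operatorname{Re}(\bar z_u\omega_{uv}z_v)|$.

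## IV. A generalized Welch bound

So far we have been free to change the signs of a Gramian matrix. In a large measurement matrix, the choice of the support $T$ provides similar freedom. This gives a bound with no assumption on phases, equiangularity, or tightness.

**Theorem 3.** *Let $k\ge10$ and $\varepsilon>0$. There is $m_0$ such that every complex $m\times n$ matrix with unit columns and $\min\{m,n-m\}\ge m_0$ satisfies*
$$\delta_2\,\delta_k\ge\Big(\cot\frac{\pi}{2k}-\varepsilon\Big)\frac{n-m}{m(n-1)}. \tag{8}$$

**Remark 5.** The constant is sharp for each $k$. The Paley matrix has $\mu_W^2=1/(p+1)$, and (1) gives $\delta_2\delta_k\le\frac1p\cot\frac\pi{2k}$. Thus, asymptotically, a matrix of the same size can lower the Paley value of $\delta_k$ by a given factor only by raising the coherence by at least that factor.

We first extend the lower bound from pairs of opposite values to arbitrary finite alphabets.

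**Lemma 3.** *Let $k\ge10$. For $1\le u<v\le k$, let $Z_{uv}$ be a finitely supported complex random variable, and put $\sigma_{uv}^2=\mathbb E|Z_{uv}-\mathbb EZ_{uv}|^2$. There is a Hermitian matrix $B$ with zero diagonal and $b_{uv}\in\operatorname{supp}Z_{uv}$ for $u<v$, such that*
$$\lambda_{\max}(B)\ge\cot\frac\pi{2k}\cdot\binom k2^{-1}\sum_{u<v}\sigma_{uv}.$$

*Proof.* Put $c_k=\cot(\pi/2k)/(k-1)$. We have $c_{10}<0.702$, and $c_k\le\frac{2k}{\pi(k-1)}<0.701$ for $k\ge11$. Hence $c_k^2\le\frac12$.

Regard $Z_{uv}$ as a random vector in the plane. Let the unimodular number $\omega_{uv}$ be a direction of largest variance, and write that variance as $\theta_{uv}\sigma_{uv}^2$ with $\frac12\le\theta_{uv}\le1$. For unimodular $\xi$, the standard deviation of $\operatorname{Re}(\xi Z_{uv})$ is
$$\sigma_{uv}\Psi_{uv}\big(|\operatorname{Re}(\xi\omega_{uv})|\big),\qquad \Psi_{uv}(c)=\sqrt{1-\theta_{uv}+(2\theta_{uv}-1)c^2}.$$
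The function $\Psi_{uv}$ is convex and nondecreasing for $c\ge0$. Moreover,
$$\Psi_{uv}(c_k)^2-c_k^2=(1-\theta_{uv})(1-2c_k^2)\ge0.$$

Apply Lemma 2 with $q=2$ to these $\omega_{uv}$ on the complete graph. It gives random phases with $\mathbb E|\operatorname{Re}(\bar z_u\omega_{uv}z_v)|\ge c_k$. Multiply the $z_u$ by independent uniform signs to obtain $y_u$. Choose $b_{uv}\in\operatorname{supp}Z_{uv}$ to maximize $\operatorname{Re}(\bar y_ub_{uv}y_v)$.

For fixed $z$, the average of this maximum over the signs is half the length of the range of $\operatorname{Re}(\bar z_uZ_{uv}z_v)$. This is at least the standard deviation of that variable. Jensen's inequality now gives
$$\mathbb E\operatorname{Re}(\bar y_ub_{uv}y_v)\ge\sigma_{uv}\Psi_{uv}(c_k)\ge c_k\sigma_{uv}.$$
Since $\|y\|^2=k$, some outcome has $\lambda_{\max}(B)\ge\frac{2c_k}{k}\sum_{u<v}\sigma_{uv}$, as required. ∎

We also use the following standard form of Szemerédi's regularity lemma. It follows from the many-colour version, started from a partition into equal intervals, together with the embedding lemma [9].

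**Lemma 4** (regularity and embedding)**.** *Given integers $k,c\ge2$ and $\eta>0$, there is $M$ with the following property. For all sufficiently large $n$, and every colouring of the pairs of $\{1,\dots,n\}$ with $c$ colours, there are disjoint sets $V_1,\dots,V_r$ of equal size, with $1/\eta\le r\le M$, that cover all but $\eta n$ points. All but $\eta r^2$ pairs of these sets can be called* good, *in such a way that:*

1. *In a good pair, every element of one set is smaller than every element of the other.*
2. *Suppose $k$ sets are pairwise good, and for each pair we choose a colour of density at least $\eta/c$ between them. Then one can select a point from each set so that all the chosen colours are realized.*

*Proof of Theorem 3.* Since $\delta_k\ge\delta_2=\mu$ and $\cot(\pi/2k)<k$, we may assume
$$\mu^2\le k\mu_W^2. \tag{9}$$
Put $A=(\Phi^*\Phi-I)/\mu$, and fix a small $\eta<1/k$. Constants in $O(\cdot)$ depend only on $k$.

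Choose a finite $\eta$-net of the unit disc, with $c$ points. Colour each pair $x<y$ by a net point nearest to $a_{xy}$, and apply Lemma 4. Let $\bar A$ be obtained by averaging $A$ on each block $V_u\times V_v$, with zeros in the uncovered rows and columns. Then $\operatorname{rank}\bar A\le M$. Let $s_{uv}\le1$ be the standard deviation of the entries of $A$ in the block $V_u\times V_v$.

**Step 1: The Welch bound survives the removal of block averages.** The matrix $\mu A$ has $n-m$ eigenvalues equal to $-1$. Its other $m$ eigenvalues sum to $n-m$, and each has modulus at most $\mu n$. By (9),
$$\frac{(\mu n)^2}{(n-m)^2}\le2k\Big(\frac1m+\frac1{n-m}\Big),$$
so $M\mu n=o(n-m)$ as $m_0\to\infty$.

By the Eckart–Young theorem, $\mu^2\|A-\bar A\|_F^2$ is at least the sum of the squared eigenvalues of $\mu A$ with the largest $M$ terms removed. Applying Cauchy–Schwarz to the second group of eigenvalues gives
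$$\mu^2\|A-\bar A\|_F^2\ge(n-m-M)+\frac{(n-m-M\mu n)^2}{m}=(1-o(1))\,n^2\mu_W^2.$$
The uncovered rows and columns contribute at most $2\eta n^2$ to $\|A-\bar A\|_F^2$. Thus, for large $m_0$,
$$\frac1{r^2}\sum_{u,v}s_{uv}\ge\frac1{r^2}\sum_{u,v}s_{uv}^2\ge\frac{\mu_W^2}{\mu^2}-O(\eta). \tag{10}$$

**Step 2: Choosing a support.** Choose $k$ distinct sets $V_u$ at random. They are pairwise good with probability $1-O(\eta)$. By (10), some pairwise good choice, relabelled $V_1,\dots,V_k$ in increasing order, satisfies
$$\binom k2^{-1}\sum_{u<v\le k}s_{uv}\ge\frac{\mu_W^2}{\mu^2}-O(\eta).$$

Let $Z_{uv}$ be the colour of a uniform pair in $V_u\times V_v$, conditioned on that colour having density at least $\eta/c$. The conditioning removes probability at most $\eta$, and rounding moves each entry by at most $\eta$. So the variance of $Z_{uv}$ is $s_{uv}^2+O(\eta)$, and its standard deviation is at least $s_{uv}-O(\sqrt\eta)$.

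Let $B$ be the matrix supplied by Lemma 3. By Lemma 4, some $k\times k$ principal submatrix of $A$ differs from $B$ by at most $\eta$ in each entry. Hence
$$\frac{\delta_k}{\mu}\ge\lambda_{\max}(B)-k\eta\ge\cot\frac\pi{2k}\cdot\frac{\mu_W^2}{\mu^2}-O(\sqrt\eta).$$
Multiply by $\mu^2$, use (9), and take $\eta$ small enough in terms of $k$ and $\varepsilon$. This gives (8). ∎

## V. Concluding remarks

We have determined the smallest eigenvalue bound obtainable by prescribing the inner products up to $q$th roots of unity, together with all the extremal prescriptions. For signs, the constant $\cot(\pi/2k)$ used by Arian and Yılmaz is optimal in every order. A better estimate relative to the moduli must therefore use information about which sign patterns actually occur. Theorem 3 shows that, in each fixed order $k\ge10$ and in high dimension, the same constant also limits the true RIP constants.

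Two questions remain open. First, we have not proved (8) for $4\le k\le9$, because Lemma 3 needs $c_k^2\le\frac12$. Second, we do not know whether the coherence can be removed from (8), that is, whether every matrix with unit columns satisfies $\delta_k\ge(\cot\frac\pi{2k}-o(1))\mu_W$. For $k\ge10$, Theorem 3 gives this whenever $\mu=(1+o(1))\mu_W$, and in particular for equiangular tight frames with $m$ and $n-m$ tending to infinity.

## References

[1] A. Arian and Ö. Yılmaz, RIP constants for deterministic compressed sensing matrices-beyond Gershgorin, arXiv:1911.07428.

[2] A. S. Bandeira, M. Fickus, D. G. Mixon, and P. Wong, The road to deterministic matrices with the restricted isometry property, *J. Fourier Anal. Appl.* 19 (2013).

[3] J. Bourgain, S. Dilworth, K. Ford, S. Konyagin, and D. Kutzarova, Explicit constructions of RIP matrices and related problems, *Duke Math. J.* 159 (2011).

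[4] A. R. Calderbank, P. J. Cameron, W. M. Kantor, and J. J. Seidel, $\mathbb Z_4$-Kerdock codes, orthogonal spreads, and extremal Euclidean line-sets, *Proc. London Math. Soc.* 75 (1997).

[5] B. Deng, X. Li, B. Shader, and W. So, On the maximum skew spectral radius and minimum skew energy of tournaments, *Linear Multilinear Algebra* 66 (2018).

[6] L. Fejes Tóth, On the sum of distances determined by a pointset, *Acta Math. Acad. Sci. Hungar.* 7 (1956).

[7] D. C. Ghiglia and L. A. Romero, Robust two-dimensional weighted and unweighted phase unwrapping that uses fast transforms and iterative methods, *J. Opt. Soc. Amer. A* 11 (1994).

[8] T. R. Hoffman and J. P. Solazzo, Complex equiangular tight frames and erasures, arXiv:1107.2267.

[9] J. Komlós and M. Simonovits, Szemerédi's regularity lemma and its applications in graph theory, in *Combinatorics, Paul Erdős is Eighty*, Vol. 2, 1996.

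[10] C. Kümmerle and D. G. Mixon, Explicit restricted isometries with $k=m^{2/3-o(1)}$, arXiv:2611.14475.

[11] G. Pick, Über die Wurzeln der charakteristischen Gleichungen von Schwingungsproblemen, *Z. Angew. Math. Mech.* 2 (1922).

[12] L. R. Welch, Lower bounds on the maximum cross correlation of signals, *IEEE Trans. Inform. Theory* 20 (1974).

[13] *Hermitian spectra and determinants of tournaments*, arXiv:2612.48747.
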